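# An Exponential Quantum Speedup for the Least Squares Support Vector Machine with a Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares support vector machine (LS-SVM) was among the first learning models for which an exponential quantum speedup was claimed. Quantum-inspired sampling removed this speedup for low-rank data and left the case of high-rank non-linear kernels open. We prove that the Gaussian (RBF) kernel admits an exponential speedup. On well-conditioned training sets with five nonzero, nonnegative features per point, a quantum algorithm classifies a query point and estimates the training loss in polylogarithmic time, using a classical index with polylogarithmic update time. If the training set comes from two sources, every classical algorithm needs exponentially longer in the worst case, however each source preprocesses its data. This bound is unconditional, holds at constant accuracy, and covers the sampling model of quantum-inspired algorithms. The proof embeds an arbitrary quantum circuit in a Gaussian kernel matrix, which also shows that the succinct problem is BQP-complete. In the other direction, we dequantize constant-accuracy classification for the Laplace, Matérn and rational quadratic kernels, with no assumption on rank, sparsity or dimension.

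## I. Introduction

Quantum computers are believed to be exponentially faster than classical ones on a short list of problems, including factoring [1] and sparse linear systems [2]. Whether a standard learning model on classical data belongs on this list has been debated for over a decade. An early candidate was the LS-SVM [3], for which Rebentrost, Mohseni and Lloyd gave a quantum algorithm polylogarithmic in the size of the data [4].

In 2018, Tang showed that length-square sampling [5] lets classical algorithms imitate low-rank quantum linear algebra [6]. Ding, Bao and Huang applied this idea to the LS-SVM with a linear kernel [7], and Chia *et al.* applied it to general singular value transformations [8]. The speedup that remains is polynomial, and its dependence on the Frobenius norm is now known to be quartic [9], [10].

These classical algorithms need a kernel matrix of low effective rank. Ding *et al.* sketched an extension to polynomial and Gaussian kernels. They left open how far the conditions on the data can be relaxed, and where the boundary between classical and quantum computing lies. Quantum algorithms for non-linear kernels have been proposed [11], [12], but Lowe, Kim and Bondesan showed that such algorithms give no exponential speedup under common assumptions on the data [13]. The known separations concern other problems. Some use a kernel designed to be classically hard to evaluate [14], [15]. Others concern linear systems or linear classifiers whose matrix may be chosen freely [2], [16]–[18]. To our knowledge, no superpolynomial separation was known for a standard non-linear kernel.

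We give results on both sides of the boundary.

1. For the Gaussian kernel there are training sets of size $2^{O(\ell^6)}$ on which classification takes quantum time $\mathrm{poly}(\ell)$ and classical time $2^{\Omega(\ell)}$ (Theorems 1 and 2). The lower bound holds against every data structure built separately for two parts of the training set. In the sampling model, the separation extends to dense data of polylogarithmic dimension and to the polynomial kernel of [4], [7].
2. For the Laplace, Matérn and rational quadratic kernels, a classical algorithm matches quantum classification up to a polynomial, at constant accuracy and any rank (Theorem 4). The same holds for the Gaussian kernel at most bandwidths.

Our quantum algorithm combines known tools: Taylor features [19], the data structure of Kerenidis and Prakash [20], and singular value transformation [21]. We also borrow the encoding of circuits as linear systems [2], the use of communication complexity against quantum-inspired algorithms [16], [22], and the use of Forrelation in communication problems [23]. These tools do not give hardness by themselves, because a Gaussian kernel matrix cannot be chosen freely. Its entries are positive, and all its entrywise powers are positive semidefinite. The main new step is Theorem 3, which shows that well-conditioned Gaussian kernel matrices are nevertheless universal for quantum computation.

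## II. Preliminary

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The order $\preceq$ on matrices and kernels is the positive semidefinite order. The uniform superposition is $|+\rangle$. Algorithms succeed with probability at least $2/3$, and real numbers are handled to polylogarithmically many bits.

### B. Least squares SVM

The training set consists of points $x_1,\dots,x_m\in\mathbb R^n$ with labels $y\in\{\pm1\}^m$. Unless stated otherwise,
$$k(x,x')=e^{-\|x-x'\|^2/2}.$$
Let $K=(k(x_i,x_j))_{ij}$ and $k_z=(k(z,x_i))_i$. As in [7], we omit the bias term. The LS-SVM with parameter $\gamma>0$ assigns to a query point $z$ the sign of
$$f(z)=k_z^T(K+\gamma^{-1}I)^{-1}y .$$

The Gaussian kernel has the unit feature vectors
$$\phi_J(x)=e^{-\|x\|^2/2}\prod_{j=1}^n \frac{x(j)^{J_j}}{\sqrt{J_j!}},\qquad J\in\mathbb N^n. \tag{1}$$
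Let $\Psi$ have columns $\sqrt\gamma\,\phi(x_i)$, and let $\hat y=y/\|y\|$. We study two quantities:
$$F(z)=\frac{f(z)}{\sqrt\gamma\,\|y\|}=\phi(z)^T\Psi(I+\Psi^T\Psi)^{-1}\hat y,\qquad 
\mathcal L=\hat y^T(I+\Psi^T\Psi)^{-1}\hat y. \tag{2}$$
The *decision value* $F(z)$ lies in $[-\frac12,\frac12]$. The *training loss* $\mathcal L\in[0,1]$ is the minimum of $\frac12\|w\|^2+\frac\gamma2\sum_i(y_i-w^T\phi(x_i))^2$, divided by the value at $w=0$.

Throughout, $\kappa\ge1$ is a known number with
$$\gamma\max_i\sum_jK_{ij}\le\kappa. \tag{3}$$
It follows that $\gamma\|k_z\|^2\le\gamma\|K\|\le\kappa$, so $K+\gamma^{-1}I$ has condition number at most $1+\kappa$. Earlier quantum-inspired algorithms depend on $\gamma\operatorname{Tr}K=\gamma m$, which can be exponentially larger than $\kappa$.

### C. The access models

**Definition 1 (Sampling access).** An algorithm may query points and labels, and may use length-square sampling on the data matrix as in [7]. For a training or query point $x$ and $p\in\{1,2\}$, it may also obtain $\sum_i k(x,x_i)^p$ and draw $i$ with probability proportional to $k(x,x_i)^p$. A quantum algorithm may reversibly prepare the states whose amplitudes are the square roots of these probabilities.

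**Definition 2 (Two sources).** The training set is split between two sources. Each stores an arbitrary function of its own part in a classical memory. The algorithm then reads both memories adaptively. A quantum algorithm reads them in superposition (qRAM).

In both models, a classical algorithm yields a communication protocol between two parties holding the two parts. A memory probe costs one address and one word. To simulate a sample, the parties exchange the argument of the call and their two partial sums, choose a party with the corresponding probability, and let that party draw the index. It therefore suffices to prove a communication lower bound.

### D. The preliminary results

For a polynomial $P(t)=Q(t^2)$, write $P(A)=Q(A^TA)$. For $P(t)=tQ(t^2)$, write $P(A)=AQ(A^TA)$.

**Lemma 1 ([21], [24]).** *Let $A=W_2^TW_1$, where $W_1,W_2$ are real isometries given by circuits. Let $P$ be a real even or odd polynomial of degree $d$ with $|P|\le1$ on $[-1,1]$. Given circuits that prepare real unit vectors $u,v$, one can estimate $u^TP(A)v$ within $\epsilon$ using $O(d/\epsilon)$ controlled calls to these circuits and their inverses.*

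For $f_1,f_2:\{0,1\}^\ell\to\{\pm1\}$, define
$$\operatorname{forr}(f_1,f_2)=\langle+|\operatorname{diag}(f_2)H^{\otimes\ell}\operatorname{diag}(f_1)|+\rangle,$$
where $H$ is the Hadamard gate. Deciding whether $\operatorname{forr}\ge3/5$ or $|\operatorname{forr}|\le1/100$ takes $\Omega(2^{\ell/2}/\ell)$ randomized queries [25]. The lifting theorem [26, Theorem 1.2], applied with the inner product gadget, gives the following.

**Lemma 2 ([25], [26]).** *There is $\ell'=O(\ell)$ with the following property. Suppose Alice holds strings $A_{j,x}\in\{0,1\}^{\ell'}$ and Bob holds $B_{j,x}\in\{0,1\}^{\ell'}$, for $j\in\{1,2\}$ and $x\in\{0,1\}^\ell$. Put $f_j(x)=(-1)^{A_{j,x}\cdot B_{j,x}}$. Then the problem above needs $\Omega(2^{\ell/2})$ bits of randomized communication.*

## III. Quantum SVM Algorithm and Hard Training Sets

### A. The quantum algorithm

Suppose that the training and query points are nonnegative, have at most $s$ nonzero coordinates, and have norm at most $R$. We keep the features with $|J|\le D$, where $D=O(R^2+\log(\kappa m/\epsilon))$. For each such $J$ and each binary prefix, the *index* stores the sum of $\phi_J(x_i)$ over all $i$ with that prefix. Zero sums are omitted. The index also stores the points, the labels and the prefix sums of $y_i^2$. Write $c_J=\sum_i\phi_J(x_i)$.

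**Algorithm 1: Quantum LS-SVM with a Gaussian kernel.**

1. Use the index to implement the isometries
$$W_1|i\rangle=|i\rangle\Big(\sum_{|J|\le D}\sqrt{\gamma\phi_J(x_i)c_J/\kappa}\,|J\rangle+\ast\,|\bot\rangle\Big),\qquad
W_2|J\rangle=\sum_i\sqrt{\phi_J(x_i)/c_J}\,|i\rangle|J\rangle .$$
Here $\ast$ completes the unit norm, and $W_2|J\rangle=|\bot\rangle|J\rangle$ if $c_J=0$.
2. Take polynomial approximations $P_1$ of $\sqrt\kappa\,t/(1+\kappa t^2)$ and $P_0$ of $1/(1+\kappa t^2)$.
3. Put $A=W_2^TW_1$. Estimate $\phi(z)^TP_1(A)\hat y$ and $\hat y^TP_0(A)\hat y$ by applying Lemma 1 to $P_1/2$ and $P_0/2$.

The next two theorems give the separation. They are proved in Sections IV and V.

**Theorem 1.** *Let $\Lambda_0=D^{O(s)}\operatorname{polylog}(mn)$. A point can be inserted into or deleted from the index in classical time $\Lambda_0$. Given the indexes of one or two sources, Algorithm 1 estimates $F(z)$ and $\mathcal L$ within $\epsilon$ in time $O(\Lambda_0\sqrt\kappa/\epsilon)$.*

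**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ and, for each large $\ell$, a family of two-source training sets with nonnegative points and*
$$s=5,\quad R=O(\ell^3),\quad\kappa=O(\ell^4),\quad\log(mn)=O(\ell^6),\quad|F(0)|\ge2\epsilon_0,$$
*such that the following holds. Every classical protocol that classifies $z=0$, or estimates $\mathcal L$ within $\epsilon_0$, exchanges $\Omega(2^{\ell/2})$ bits. Hence classical algorithms need time $2^{\ell/2}/\mathrm{poly}(\ell)$ under Definition 1 or Definition 2, while Algorithm 1 solves both tasks in time $\mathrm{poly}(\ell)$.*

### B. The hard training sets

A *layer* on $q\ge2$ qubits has one target qubit. For each value of the other qubits, it applies some real orthogonal $2\times2$ matrix to the target. We call each of these $2\times 2$ blocks a *gate*.

Let $U$ be a product of $T$ layers. Add $T$ identity layers before it and $T$ after it, and call the resulting layers $U_1,\dots,U_{3T}$. We assume that consecutive layers have different targets, which can be arranged by inserting identity layers in $U$. Define a matrix $B$ by
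$$(Bu)_t=u_t-U_tu_{t-1}\quad(1\le t\le3T),\qquad u_0,\dots,u_{3T}\in\mathbb R^{2^q}.$$
It has $M=3T2^q$ rows. The rows of the first $T$ layers are *input rows*, and those of the last $T$ layers are *output rows*. Put $\iota_r=1$ for input rows and $\iota_r=0$ otherwise.

We form a graph on the gates. Column $(t,\sigma)$ of $B$ is an edge between the gates of layers $t$ and $t+1$ that act on the basis state $\sigma$. For $t=0$ and $t=3T$, the missing endpoint is a new leaf. Since consecutive targets differ, there are no parallel edges. Each gate $v$ has four neighbors and owns two rows of $B$, both supported on its four edges. For such a row $r$ and a neighbor $u$, let $B_{ru}\in[-1,1]$ be the entry on the edge $\{v,u\}$.

**Algorithm 2: The training set of a circuit.** The input is $U$ and a small constant $\delta>0$.

1. Put $\theta=\delta/T$ and $\gamma=\theta^4/2$. Let $N$ be the least power of two with
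$$L:=\sqrt{\ln N}\ \ge\ \frac{4\ln(M/\delta)}{\theta^2\delta}.$$
Give every vertex $u$ its own $N$ coordinate vectors $e_{u,1},\dots,e_{u,N}$.
2. For each row $r$, with gate $v$, and each sign $\pm$, set
$$\beta_v=\frac{\theta\delta}{\sqrt M}\Big(2\pm\frac{\iota_r}{T}\Big),\qquad \beta_u=\frac1{\theta(1\pm\delta B_{ru})}\quad(u\sim v).$$
3. Put $\lambda(\beta)=\sqrt{L^2-2\ln\beta}$. Form the *cloud* $\mathcal C_r^\pm$ of the $N^5$ points
$$\lambda(\beta_v)e_{v,j_v}+\sum_{u\sim v}\lambda(\beta_u)e_{u,j_u},\qquad j_v,j_u\in\{1,\dots,N\}.$$
4. Give the label $-1$ to the points of $\mathcal C_r^-$ for output rows $r$. Give all other points the label $+1$.

The clouds of a gate depend only on the graph and on that gate's matrix. Even so, the SVM trained on them evaluates the whole circuit.

**Theorem 3.** *Let $a=\langle+|U|+\rangle$. There are numbers $g\in[0,1/3]$ and $h\ge1/500$, depending only on $T$, such that the output of Algorithm 2 satisfies*
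$$F(0)=\frac{h\,a}{1+g}+O(\delta),\qquad \mathcal L=g-\frac{h^2a^2}{1+g}+O(\delta),$$
*and (3) holds with $\kappa=O(T^4/\delta^4)$. The implied constants are absolute.*

## IV. Accuracy

We first state a perturbation bound that is used for both algorithms. The lemmas of this section are proved in Appendix A.

**Lemma 3.** *Suppose $\Psi=\Lambda\Psi_0P+E$, where $\|\Lambda-I\|$, $\|P-I\|$ and $\|E\|$ are at most $\eta\le1/2$. Replacing $\Psi$ by $\Psi_0$ changes $\Psi(I+\Psi^T\Psi)^{-1}$ and $(I+\Psi^T\Psi)^{-1}$ by $O(\eta)$ in norm.*

The bound does not depend on $\|\Psi_0\|$, which will be large.

### A. Accuracy of Algorithm 1

The features are nonnegative, so $\sum_{|J|\le D}\phi_J(x_i)c_J\le\sum_jK_{ij}\le\kappa/\gamma$. Thus $W_1$ is well defined, and $\sqrt\kappa\,A$ is $\Psi$ with the rows $|J|>D$ removed.

By (1), the removed part of $\phi(x)$ has squared norm
$$\Pr[\mathrm{Poisson}(\|x\|^2)>D]\le e^{R^2}2^{-D}.$$
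Since $\gamma\le\kappa$, the removed part of $\Psi$ has squared norm at most $\kappa m e^{R^2}2^{-D}$. By Lemma 3 and the choice of $D$, truncation changes (2) by at most $\epsilon/3$.

The two rational functions in Step 2 are analytic and bounded by an absolute constant in the strip $|\operatorname{Im}t|\le1/(2\sqrt\kappa)$. Their Chebyshev truncations of degree $O(\sqrt\kappa\log(2\kappa/\epsilon))$ therefore have error at most $\epsilon/3$ on $[-1,1]$ [27, Theorem 8.2], and they have the required parity. Lemma 1 contributes the last $\epsilon/3$.

### B. Proof of Theorem 3

*Reduction to clouds.* Permuting the $N$ coordinates of a vertex is an isometry that preserves every cloud. Together these permutations act transitively on each cloud. Hence $K$ preserves the space of vectors that are constant on clouds, and this space contains $y$. In (2) we may therefore replace $\Psi$ by the matrix $\bar\Psi$ with columns $\sqrt\gamma\,\mu_r^\pm$, where
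$$\mu_r^\pm=N^{-5/2}\sum_{x\in\mathcal C_r^\pm}\phi(x).$$
At the same time we replace $\hat y$ by the vector $\bar y$ of cloud labels divided by $\sqrt{2M}$.

By (1), the feature space is a tensor product with one factor for each vertex, and each $\mu_r^\pm$ is a product vector. The next lemma describes one factor.

**Lemma 4.** *The factor of each vertex $u$ contains a unit vector $\xi_u\perp\phi(0)$ such that, for every $\beta$ used in Algorithm 2,*
$$N^{-1/2}\sum_{j=1}^N\phi(\lambda(\beta)e_{u,j})=\beta\,\phi(0)+\psi,\qquad \psi\perp\phi(0),\quad\|\psi-\xi_u\|\le2\theta^2\delta .$$

Thus the coefficient $\beta$ can be set freely while the other component stays almost fixed.

From now on we write tensor products as ordinary products and omit factors equal to $\phi(0)$. Let $\Omega$ be the feature vector of the origin in the full space. Then $\Omega$ and the products of distinct $\xi_u$ are orthonormal.

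*Local vectors.* Call a vector *local at $v$* if it is orthogonal to $\Omega$ and equals $\phi(0)$ in every factor outside $v$ and its neighbors. We use the following fact.

(∗) A matrix with at most four columns per gate, each local at its gate, has norm at most $\sqrt{20}$ times its largest column norm.

To see this, decompose the feature space orthogonally according to the set $S$ of factors that are orthogonal to $\phi(0)$. A nonempty $S$ lies in the closed neighborhoods of at most five gates, so at most 20 columns have a component there. Applying Cauchy–Schwarz for each $S$ and summing gives (∗).

*Expansion of a cloud.* Fix a row $r$, its gate $v$, and a sign. Lemma 4 gives
$$\mu_r^\pm=\theta^{-4}P_r^\pm\,\nu_r^\pm,\qquad 
\nu_r^\pm=(\beta_v+\psi_v)\prod_{u\sim v}\big(1+\theta(1\pm\delta B_{ru})\psi_u\big), \tag{4}$$
where $P_r^\pm=\prod_{u\sim v}(1\pm\delta B_{ru})^{-1}=1+O(\delta)$. Define
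$$\xi_v'=\frac{2\theta\delta}{\sqrt M}\,\Omega+\xi_v\prod_{u\sim v}(1+\theta\xi_u),\qquad
b_r=\frac{\iota_r}{T\sqrt M}\,\Omega+\sum_{u\sim v}B_{ru}\,\xi_v\xi_u .$$
We claim that
$$\nu_r^\pm=\xi_v'\pm\theta\delta\,b_r+\mathrm{err}_r^\pm, \tag{5}$$
where $\mathrm{err}_r^\pm$ is local at $v$ and has norm $O(\theta^2\delta)$.

The coefficient of $\Omega$ is exactly $\beta_v$ on both sides, so the error is local. It has three parts.

- The other terms containing $\beta_v$ have norm $O(\beta_v\theta)=O(\theta^2\delta)$.
- Replacing each $\psi$ by the corresponding $\xi$ costs $O(\theta^2\delta)$, by Lemma 4.
- In the expansion of $\xi_v\prod_u(1+\theta\xi_u\pm\theta\delta B_{ru}\xi_u)$, every term omitted from (5) contains a factor $\theta\delta$ and a further factor $\theta$.

This proves the claim.

Let $\Psi_0$ have the columns $2^{-1/2}(\theta^{-2}\xi_v\pm Tb_r)$, and let $P=\operatorname{diag}(P_r^\pm)$. Let $\Lambda$ send $\xi_v$ to $\xi'_v$ for every gate $v$, and fix the orthogonal complement of these vectors. In particular, $\Lambda$ fixes every $b_r$. There are $M/2$ gates, so the $\Omega$-component of $\Lambda-I$ has norm $O(\theta\delta)$. The rest has norm $O(\theta)$ by (∗). Since $\sqrt\gamma=\theta^2/\sqrt2$ and $\delta/\theta=T$, equations (4), (5) and (∗) give
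$$\bar\Psi=\Lambda\Psi_0P+E,\qquad\|E\|=O(\delta).$$
By Lemma 3, it remains to evaluate (2) for $\Psi_0$.

*The ideal system.* For each row, pass from its two columns to their normalized sum and difference. These are $\theta^{-2}\xi_v$ and $Tb_r$. All sums are orthogonal to all differences, so the two parts decouple.

The sum part of $\bar y$ takes the same value on the two rows of a gate. It is therefore an eigenvector of $\Psi_0^T\Psi_0$ with eigenvalue $2\theta^{-4}$. It contributes at most $\theta^4$ to $\mathcal L$, and nothing to $F(0)$ because $\xi_v\perp\Omega$.

Let $y_{\rm in}$ and $y_{\rm out}$ be the indicator vectors of the input and output rows, divided by $\sqrt M$. The difference part of $\bar y$ is $y_{\rm out}$. The vectors $\xi_v\xi_u$ are orthonormal and correspond to the columns of $B$. So the vectors $Tb_r$ have Gram matrix $T^2BB^T+y_{\rm in}y_{\rm in}^T$, and their $\Omega$-components form $y_{\rm in}$. With $G=(I+T^2BB^T)^{-1}$, we obtain
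$$F(0)=y_{\rm in}^T(G^{-1}+y_{\rm in}y_{\rm in}^T)^{-1}y_{\rm out}+O(\delta),\qquad
\mathcal L=y_{\rm out}^T(G^{-1}+y_{\rm in}y_{\rm in}^T)^{-1}y_{\rm out}+O(\delta).$$

**Lemma 5.** *We have $y_{\rm in}^TGy_{\rm in}=y_{\rm out}^TGy_{\rm out}=g$ and $y_{\rm in}^TGy_{\rm out}=ha$, where $g\in[0,1/3]$ and $h\ge1/500$ depend only on $T$.*

The identity $(G^{-1}+y_{\rm in}y_{\rm in}^T)^{-1}=G-Gy_{\rm in}y_{\rm in}^TG/(1+g)$ now gives both formulas of Theorem 3.

*Row sums.* All clouds have the same size. Hence the row sum of $K$ at a point of $\mathcal C_r^\pm$ is the sum of the inner products of $\mu_r^\pm$ with all $2M$ cloud vectors. At most 100 clouds share a vertex with $\mathcal C_r^\pm$, and by (4) each contributes $O(\theta^{-8})$. Every other cloud overlaps it only along $\Omega$ and contributes $O(\theta^{-8}/M)$. So $\gamma$ times the row sum is $O(\theta^{-4})$. ∎

## V. Complexity

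### A. The quantum algorithm

A point has at most $(D+1)^s$ nonzero features, and each enters $O(\log m)$ prefix sums. Keeping these sums in a balanced search tree gives the update time $\Lambda_0$.

To apply $W_1$, we read $x_i$, list its features, look up their values $c_J$, and prepare the resulting explicit state. To apply $W_2$, we generate the bits of $i$ one at a time, by rotations computed from the prefix sums [20]. The state $\hat y$ is prepared in the same way, and the truncated $\phi(z)$ is prepared directly. Each operation takes time $\Lambda_0$. With two sources, the first bit of $i$ names the source, and $c_J$ is the sum of two stored numbers.

Lemma 1 makes $O(\sqrt\kappa\,\epsilon^{-1}\log(2\kappa/\epsilon))$ calls, and the logarithm is absorbed into $\Lambda_0$. Together with Section IV-A, this proves Theorem 1. ∎

### B. The classical lower bound

Take an instance of Lemma 2. We build a circuit on one control qubit, an $\ell$-qubit register $x$, and an $\ell'$-qubit work register. For Pauli operators on the work register,
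$$Z^{A}X^{B}Z^{A}|+\rangle=(-1)^{A\cdot B}|+\rangle .$$
So the phase $f_j(x)$ is produced by two diagonal layers known to Alice and $\ell'$ layers known to Bob, all controlled by $x$.

When the control qubit is 0, the circuit applies the phase $f_1$, then $H^{\otimes\ell}$, then the phase $f_2$. When it is 1, the circuit applies a fixed diagonal sign matrix whose entries have mean $-1/4$. This gives $q,T=O(\ell)$ and
$$a=\tfrac12\big(\operatorname{forr}(f_1,f_2)-\tfrac14\big).$$
In the first case of Lemma 2 we have $a\ge0.175$. In the second, $-0.13\le a\le-0.12$.

Run Algorithm 2. The targets, and hence the graph, are public. Bob forms the clouds of his layers and Alice forms the rest, with no communication.

The two cases differ in the sign of $a$, and their values of $a^2$ differ by at least $0.013$. Fix $\delta$ small enough in Theorem 3. Then, for an absolute constant $\epsilon_0>0$, the value $F(0)$ has the sign of $a$ and magnitude at least $2\epsilon_0$. Moreover, the two ranges of $\mathcal L$ are more than $2\epsilon_0$ apart. Either task therefore solves the problem of Lemma 2.

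Finally, $L=O(\ell^3)$, $R=O(L)$, $\kappa=O(\ell^4)$, $m=2MN^5$ and $n=O(MN)$. This proves Theorem 2. ∎

### C. Succinct training sets

Suppose the points, labels and prefix sums are computed by a given classical circuit. Let $s=5$, let $\kappa$ and $R$ be given in unary, and promise that $|F(z)|\ge2\epsilon_0$.

**Corollary 1.** *Deciding the class of $z$ is PromiseBQP-complete.*

*Proof.* Membership follows from Theorem 1. For hardness, let $V$ be a bounded-error circuit of Hadamard, NOT and Toffoli gates on the input $|0\cdots0\rangle$. Such circuits are universal [28]. Put $U=H^{\otimes q}V^TZVH^{\otimes q}$, with $Z$ on the output qubit. Then $a=1-2\Pr[V\text{ accepts}]$, so $|a|\ge1/3$. By Theorem 3, the class of the origin gives the answer.

List the points cloud by cloud, in the order of the rows $(t,\sigma)$. A prefix sum within one cloud is an explicit product. A feature $J\ne0$ occurs in at most 20 clouds. For $J=0$, the total of a cloud depends only on $t$, its sign and at most three bits of $\sigma$. All prefix sums are therefore computable in polynomial time. ∎

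## VI. Quantum-Inspired SVM Algorithm for Other Kernels

Call a radial kernel *regular* if
$$k(x,x')=\int_0^\infty e^{-\omega\|x-x'\|^2}\rho(\omega)\,d\omega$$
for a probability density $\rho$ such that $e^{C\omega}\rho(\omega)$ is nondecreasing for some $C>0$. Write $k(d)$ for its value at distance $d$. Two standard families are regular.

- The rational quadratic kernel $(1+d^2)^{-p}$ with $p\ge1$ has $\rho\propto\omega^{p-1}e^{-\omega}$ and $C=1$.
- The Matérn kernel of smoothness $\nu$ has $\rho\propto\omega^{-\nu-1}e^{-1/(4\omega)}$ and $C=(\nu+1)^2$. The case $\nu=1/2$ is the Laplace kernel $e^{-d}$.

For these kernels, training points far from $z$ can be discarded. This is a dimension-free form of the screening effect of spatial statistics [29]. The remaining problem has low effective rank and can be solved by importance sampling, as in [5]–[8].

**Algorithm 3: Local quantum-inspired SVM.** The parameters are $\epsilon\in(0,1]$ and $\tau>0$.

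1. Put $d_0^2=\ln(20\kappa/\epsilon^2)/(2\tau)$, $\Gamma=\kappa/k(d_0)^2$ and $t=\lceil49\Gamma^2/\epsilon^2\rceil$.
2. Draw $t$ independent indices with probabilities $\pi_i=k(z,x_i)^2/\|k_z\|^2$. Keep those with $\|x_i-z\|\le d_0$.
3. Train the LS-SVM on the kept sample, with weight $\gamma/(t\pi_i)$ in place of $\gamma$ for each occurrence of $i$. Output its value $\tilde f(z)$.

The cost is $t$ samples, $O(t^2)$ kernel evaluations and $O(t^3)$ arithmetic operations.

**Theorem 4.** *Suppose $\gamma\|K\|\le\kappa$. For arbitrary points and arbitrary real labels, Algorithm 3 achieves $|\tilde f(z)-f(z)|\le\epsilon\sqrt\gamma\,\|y\|$ in each of the following cases.*

*(a) The kernel is regular and $\tau=\epsilon^2/(20C)$. For a fixed rational quadratic kernel, $t=\mathrm{poly}(\kappa/\epsilon)$. For a fixed Matérn kernel and fixed $\epsilon$, $t=\kappa^{2+o(1)}$.*

*(b) The kernel is $e^{-\omega d^2}$, the bound $\kappa$ holds at $\omega=1/2$, $\tau=\eta\epsilon^2/18$ with $\eta\in(0,1)$, and $\omega\in[1/2,1]$ lies outside a set of measure at most $\eta$. This set depends on the points, $z$ and the parameters. Here $t=(2\kappa/\epsilon)^{O(1/(\eta\epsilon^2))}$.*

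This is the same error guarantee as in Theorem 1. The proof is in Appendix B.

## VII. Discussion

### A. The cause of the exponential speedup

Under the Gaussian kernel, a large set of orthogonal points acts partly like a single point at its center. A related effect of high-dimensional noise appears in [30]. Algorithm 2 works at the radius where this collective component is comparable to the individual ones. At that radius, a tiny displacement changes the first and leaves the second almost fixed. This lets two distant clouds share the direction $\xi_v\xi_u$ with coefficients of our choice.

Every kernel entry between different gates is exponentially small, so the computation is carried by sums of very many negligible entries. The balance depends on the bandwidth. Theorem 4(b) shows that some tuning of the bandwidth is necessary for constant-accuracy classification to be hard.

### B. Dense data and further kernels

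Under Definition 1, both tasks have quantum cost $\mathrm{poly}(\kappa/\epsilon)$ for every nonnegative kernel with $k(x,x)=1$. Indeed, the states with amplitudes $\sqrt{\gamma K_{ij}/\kappa}$ block-encode $\gamma K/\kappa$, and matrix inversion [21] applies to $I+\gamma K$.

The lower bound is stable. Suppose a new kernel changes every entry of $K$ and $k_z$ by a factor $1\pm\eta$. Then $\gamma K$ moves by at most $\eta\kappa$ in norm, and $\sqrt\gamma\,k_z$ moves by at most $\eta\sqrt\kappa$. By the resolvent identity, $F(z)$ and $\mathcal L$ move by at most $2\eta\kappa^{3/2}$. So some $\eta=1/\mathrm{poly}(\ell)$ is harmless. In particular, the coordinates in Theorem 2 may be rounded. The separation under Definition 1 also extends to three further settings.

1. *Dense data in dimension $\mathrm{poly}(\ell)$.* Replace the $n$ coordinate vectors by fixed unit vectors with pairwise inner products at most $\eta'$ in absolute value. These exist in dimension $O(\eta'^{-2}\log n)$. Squared distances change by $O(R^2\eta')$.
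2. *The polynomial kernel $(x^Tx')^p$ with $p=\mathrm{poly}(\ell)$.* On the normalizations of the vectors $(1,x/\sqrt p)$, it equals the Gaussian kernel times $e^{O(R^4/p)}$. The same holds for $(1+d^2/2p)^{-p}$, so the cost in Theorem 4(a) cannot be polynomial in $p$.
3. *The training loss for the Laplace kernel.* Let $Q=\mathrm{poly}(\ell)$ be large. Scale the points by $\sqrt Q$, take $N'=\lceil e^{2Q}\rceil$ copies of each, and give every copy a private coordinate of value $Q/\sqrt2$. Off the diagonal, the Laplace kernel is now $e^{-Q+O(R^4/Q)}$ times the original Gaussian kernel. With parameter $\gamma e^Q/N'$, the diagonal is negligible and $\mathcal L$ is preserved up to $o(1)$. Thus Theorem 4 does not extend to the training loss.

### C. Scope of the separation

The separation is a worst-case result, and Algorithm 1 assumes qRAM. In terms of the training set size, it compares $\operatorname{polylog}m$ with $\exp(\Omega(\log^{1/6}m))$.

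Some restriction on preprocessing is unavoidable, since a classical algorithm that sees all the data in advance can store the answer. Definition 2 places the same restriction on both kinds of algorithm.

As in [7], the tolerance for $f(z)$ grows with $\sqrt m$, and our query point is far from the training points. The training loss has neither feature: it is a number in $[0,1]$, estimated to constant accuracy.

## VIII. Conclusion

We have proved that the Gaussian-kernel LS-SVM has an unconditional exponential quantum speedup in the sampling and two-source models, and that its succinct version is BQP-complete. The low-rank condition of quantum-inspired SVM algorithms therefore cannot be removed for this kernel. For constant-accuracy classification with the Laplace, Matérn and rational quadratic kernels, it can.

Three questions remain open. Can the classical lower bound be raised to $m^{\Omega(1)}$? Can Matérn classification be dequantized with polynomial dependence on $1/\epsilon$? Does a comparable speedup occur for a natural distribution of data?

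## Appendix A. Proofs of the Lemmas in Section IV

### A. Proof of Lemma 3

Put
$$S(\Psi)=\begin{pmatrix}0&-\Psi\\ \Psi^T&0\end{pmatrix}.$$
The two matrices in the lemma form the second block column of $(I+S(\Psi))^{-1}$. If $Y$ is symmetric with $Y\succeq cI$ and $S$ is skew-symmetric, then $\|(Y+S)^{-1}\|\le1/c$. By the resolvent identity, deleting $E$ costs at most $\|E\|$.

Now let $\Theta=\operatorname{diag}(\Lambda,P^T)$. Then
$$I+S(\Lambda\Psi_0P)=\Theta\big((\Theta^T\Theta)^{-1}+S(\Psi_0)\big)\Theta^T .$$
Here $(\Theta^T\Theta)^{-1}=I+O(\eta)$ and $(\Theta^T\Theta)^{-1}\succeq\frac49I$. So the inverse of the middle factor is within $O(\eta)$ of $(I+S(\Psi_0))^{-1}$. Since $\Theta^{-1}=I+O(\eta)$, the lemma follows. ∎

### B. Proof of Lemma 4

Every $\beta$ in Algorithm 2 satisfies $|\ln\beta|\le2\ln(M/\delta)$. Hence $\lambda=\lambda(\beta)$ is real and
$$|\lambda-L|\le2|\ln\beta|/L\le\theta^2\delta .$$
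The component of the sum along $\phi(0)$ is $\sqrt N e^{-\lambda^2/2}=\beta$. Call the remainder $\psi(\beta)$. Separating the pairs $j=j'$ from the pairs $j\ne j'$ gives
$$\psi(\beta)^T\psi(\beta')=e^{-(\lambda-\lambda')^2/2}+(N-1)e^{-(\lambda^2+\lambda'^2)/2}-\beta\beta'=e^{-(\lambda-\lambda')^2/2}-\frac{\beta\beta'}N .$$
Therefore
$$\|\psi(\beta)-\psi(1)\|^2=2-2e^{-(\lambda-L)^2/2}-\frac{(\beta-1)^2}N\le(\lambda-L)^2,$$
and $\|\psi(1)\|^2=1-1/N$. Take $\xi_u=\psi(1)/\|\psi(1)\|$ and use $1/N\le\theta^2\delta$. ∎

### C. Proof of Lemma 5

Let $V_t=U_t\cdots U_1$. Let $\Delta$ be the $3T\times3T$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Block $(t,t')$ of $BB^T$ is $\Delta_{tt'}V_tV_{t'}^T$. So block $(t,t')$ of $G$ is $G^0_{tt'}V_tV_{t'}^T$, where $G^0=(I+T^2\Delta)^{-1}$.

We have $V_t=I$ for $t\le T$ and $V_t=U$ for $t>2T$. The nonzero blocks of $y_{\rm in}$ and $y_{\rm out}$ equal $|+\rangle/\sqrt{3T}$. Since $\Delta$ is invariant under reversing the layers, the identities hold with
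$$g=\frac1{3T}\sum_{t,t'\le T}G^0_{tt'},\qquad h=\frac1{3T}\sum_{t\le T,\ t'>2T}G^0_{tt'} .$$
From $0\preceq G^0\preceq I$ we get $0\le g\le1/3$.

Define $w>0$ by $2\cosh w=2+T^{-2}$, so that $w\le1/T$. For $t\le t'$ and $t''=3T+1-t'$,
$$G^0_{tt'}=\frac{\sinh(wt)\sinh(wt'')}{T^2\sinh(w)\sinh(w(3T+1))}\ge\frac{t\,t''}{34\,T^3}.$$
Here we used $\sinh x\ge x$, together with $\sinh x\le1.2x$ on $[0,1]$ and $\sinh x\le7x$ on $[0,4]$. Summing over $1\le t,t''\le T$ gives $h\ge1/408$. ∎

## Appendix B. Proof of Theorem 4

Let $\phi$ be a feature map of the kernel in question, and write $\phi_i=\phi(x_i)$. For weights $\mu_i\ge0$, put $S_\mu=\gamma\sum_i\mu_i\phi_i\phi_i^T$ and
$$v_k(\mu)=\phi(z)^T(I+S_\mu)^{-1}\phi(z)=\min_\zeta\Big\{\Big\|\phi(z)-\sum_i\sqrt{\mu_i}\,\zeta_i\phi_i\Big\|^2+\gamma^{-1}\|\zeta\|^2\Big\}. \tag{6}$$
This number lies in $[0,1]$ and decreases as $\mu$ increases. The first term in the minimum is a quadratic form of the kernel, so $v_k$ increases with $k$ in the order $\preceq$.

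*A smooth cutoff.* Let $\chi(x)=e^{-\tau\|x-z\|^2}$ and $k'(x,x')=e^{-\tau\|x-x'\|^2}k(x,x')$. By the Schur product theorem,
$$k'(x,x')-\chi(x)\chi(x')k(x,x')=\chi(x)\chi(x')k(x,x')\big(e^{2\tau(x-z)^T(x'-z)}-1\big)\succeq0 .$$
Since $\chi(z)=1$, formula (6) gives
$$v_k(1)\le v_k(\chi^2)\le v_{k'}(1). \tag{7}$$
We claim that in both cases of the theorem,
$$v_{k'}(1)\le v_k(1)+\epsilon^2/18. \tag{8}$$

In case (a), $k'$ has the density $\rho(\omega-\tau)\le e^{C\tau}\rho(\omega)$ on $\omega>\tau$. So $k'\preceq e^{C\tau}k$ and $v_{k'}(1)\le e^{\epsilon^2/20}v_k(1)$, which gives (8).

In case (b), let $v(\omega)$ denote $v_k(1)$ at the parameter $\omega$. By (7) it is nondecreasing, and
$$\int_{1/2}^1\big(v(\omega+\tau)-v(\omega)\big)\,d\omega\le\tau .$$
So (8) fails on a set of measure at most $18\tau/\epsilon^2=\eta$. The bound $\gamma\|K\|\le\kappa$ persists for $\omega\ge1/2$, because the entries of $K$ are positive and decrease with $\omega$.

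*Discarding the far points.* Let $\mathcal B=\{i:\|x_i-z\|\le d_0\}$. Outside $\mathcal B$ we have $\chi^2\le\epsilon^2/(20\kappa)$, and hence
$$I+S_{\chi^2}\preceq(1+\epsilon^2/20)(I+S_{1_{\mathcal B}}).$$
Together with (7) and (8), this gives $v_k(1_{\mathcal B})\le v_k(1)+\epsilon^2/9$.

Let $\zeta^*$ minimize (6) for $\mu=1$, and let $\zeta^{\mathcal B}$ minimize the same expression among vectors supported on $\mathcal B$. Then $f(z)=y^T\zeta^*$, and the SVM trained on $\mathcal B$ has the value $f_{\mathcal B}(z)=y^T\zeta^{\mathcal B}$. By strong convexity,
$$\gamma^{-1}\|\zeta^{\mathcal B}-\zeta^*\|^2\le v_k(1_{\mathcal B})-v_k(1).$$
Thus $|f_{\mathcal B}(z)-f(z)|\le\frac\epsilon3\sqrt\gamma\,\|y\|$.

*Sampling the near points.* Put $S=S_{1_{\mathcal B}}$ and $b=\gamma\sum_{i\in\mathcal B}y_i\phi_i$. Then $f_{\mathcal B}(z)=\phi(z)^Tw$, where $w=(I+S)^{-1}b$ and $\|w\|\le\frac12\sqrt\gamma\,\|y\|$. Algorithm 3 returns $\phi(z)^T\tilde w$ with $\tilde w=(I+\tilde S)^{-1}\tilde b$, where $\tilde S\succeq0$ and $\tilde b$ are the unbiased importance-sampling estimates of $S$ and $b$.

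For $i\in\mathcal B$ we have $\gamma/\pi_i\le\Gamma$, because $\gamma\|k_z\|^2\le\kappa$. Therefore
$$\mathbb E\|\tilde S-S\|_F^2\le\Gamma^2/t,\qquad\mathbb E\|\tilde b-b\|^2\le\Gamma\gamma\|y\|^2/t .$$
Since $\tilde w-w=(I+\tilde S)^{-1}\big(\tilde b-b-(\tilde S-S)w\big)$ and $\Gamma\ge1$,
$$\mathbb E\|\tilde w-w\|\le\frac{3\Gamma}{2\sqrt t}\sqrt\gamma\,\|y\|\le\frac{3\epsilon}{14}\sqrt\gamma\,\|y\| .$$
By Markov's inequality, $\|\tilde w-w\|$ exceeds $\frac{2\epsilon}3\sqrt\gamma\,\|y\|$ with probability less than $1/3$. This proves the error bound.

The bounds on $t$ follow by substituting $k(d_0)$. For Matérn kernels we use $k(d)\ge e^{-O(d+1)}$. ∎
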